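\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hPi}{\widehat{\Pi}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\title{The Iteration Complexity of Distributed Gradient Descent\\ for Decentralised Non-Parametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations Distributed Gradient Descent needs to reach the minimax rate of non-parametric least-squares regression when $n$ agents hold $m$ i.i.d.\ samples each. Under source and capacity assumptions with exponents $r$ and $\gamma$, we show that a periodic step size schedule followed by a gossip phase gives every agent the rate $N^{-2r/(2r+\gamma)}$, $N=nm$, without logarithmic loss. This holds on every connected network, for every $m\ge1$, whenever $2r+\gamma>1$. The network error is of order $1/m^2$, where earlier analyses have a term of order $1/m$, and a linear speed-up is reached with polynomially fewer samples. We also prove a lower bound that applies to all schedules in the standard range of step sizes. For the lazy random walk on any vertex-transitive graph of bounded degree, the two bounds agree up to logarithmic factors: the best schedule takes $N^{1/(2r+\gamma)}h_\star^2+D^2$ iterations, where $D$ is the diameter and $h_\star\ge 1$ is the radius of the smallest ball that holds $N^{r/(2r+\gamma)}$ samples. For well-specified models with $r\le1$ the factor $h_\star^2$ disappears.
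\end{abstract}

\section{Introduction}

Gradient descent with early stopping is a statistically optimal method for non-parametric regression \cite{YRC07,LR17}. Given $N$ samples, a target of regularity $r$ and a hypothesis space of capacity $\gamma$, about $N^{1/(2r+\gamma)}$ steps yield the minimax excess risk $N^{-2r/(2r+\gamma)}$ \cite{CDV07}. When the samples are spread over $n$ agents who can only talk to their neighbours, the simplest counterpart is Distributed Gradient Descent \cite{NO09}, in which a local gradient step is followed by local averaging. General analyses of such methods multiply the number of iterations by the inverse spectral gap $\chi$ of the averaging matrix \cite{DAW12}.

Richards and Rebeschini \cite{RR19} showed that this price can be avoided when each agent holds $m=N/n$ samples from a common distribution. Their main theorem gives the minimax rate, up to logarithms, when $r\ge1/2$, $2r+\gamma>2$ and $m\ge n^{(2r+2+\gamma)/(2r+\gamma-2)}$. If also $m\ge n^{2r/\gamma}\chi^{2r+\gamma}$, the single-machine number of iterations is enough, which gives a linear speed-up. Richards, Rebeschini and Rosasco \cite{RRR20} added random features and high-probability bounds. For $1/2\le r\le1$ and $r+\gamma>1$ they obtained a linear speed-up when
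\begin{equation}\label{eq:RRR}
m\gtrsim \chi^{\frac{(1+\gamma)(2r+\gamma)}{2(r+\gamma-1)}}\,n^{\frac{r+1}{r+\gamma-1}}\ \vee\ \chi^{2\vee(2r+\gamma)}\,n^{2r/\gamma}.
\end{equation}
Yu, Shi and Zhou \cite{YSZ25} treated robust losses for $r>1/2$ and $r+\gamma>1$, under conditions that include $m\gtrsim\chi N^{(2r+\gamma/2)/(2r+\gamma)}$. In all three works the network error contains a term of order $1/m$. A linear speed-up then calls for $m\gtrsim N^{2r/(2r+\gamma)}$, that is $m\gtrsim n^{2r/\gamma}$, and the exponent $2r/\gamma$ grows without bound as the problem becomes easier. How to modify the algorithm to overcome this is asked in \cite{RRR20}.

Other lines of work suggest that there is room for improvement. One-shot averaging of parametric estimators at a server incurs an extra error of order only $1/m^2$ \cite{ZDW13}. For decentralised stochastic gradient descent, the whole spectrum of the averaging matrix describes performance better than the gap does \cite{VHJ23,TKS26}. Finally, the bias-corrected methods NIDS and EXTRA have complexity additive in the condition number and $\chi$ \cite{LSY19,LL20}, so they solve the explicitly regularised problem in $\widetilde O(N^{1/(2r+\gamma)}+\chi)$ iterations. These results do not say what Distributed Gradient Descent itself can achieve.

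\subsection{Contributions}

We keep the setting and the recursion of \cite{RR19} and optimise over the step sizes.

Firstly, we show that the minimax rate is attained for every $m\ge1$ and throughout the range $2r+\gamma>1$, with a constant that does not depend on $n$, $m$ or the network. The non-attainable case $r<1/2$ is covered under the noise condition customary in that case. The network-dependent factor in the number of iterations is polynomially smaller than in \cite{RR19}. In the condition for a linear speed-up, $n^{2r/\gamma}$ is replaced by $n^{r/(r+\gamma)}$, whose exponent is always below one.

Secondly, we show that the remaining network error cannot be tuned away. It is a bias of the algorithm, and we bound it from below for an arbitrary sequence of step sizes. On vertex-transitive graphs of bounded degree this determines the iteration complexity up to logarithms, for all $n$ and $m$. To our knowledge, no lower bound over all schedules was previously available in this setting.

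Several ingredients come from earlier work. Distributed Gradient Descent was interpreted as gradient descent on a penalised objective in \cite{YLY16}, and inserting extra gossip rounds between gradient steps is studied in \cite{BBKW19}. The comparison with population iterates, and the separation of population and empirical covariance effects, follow \cite{LR17,RR19}. Multiplicative concentration of empirical covariances is a standard tool, used for distributed optimisation in \cite{HXBBM20}. We apply it to one operator that contains both the network and all the data, so that no local covariance has to concentrate. The other new steps are an estimate of the second-order error through return probabilities, and the lower bound.

Section \ref{sec:setup} fixes the setting. Section \ref{sec:main} states the main results and their consequences for runtime. Section \ref{sec:general} gives the general upper and lower bounds behind them, and Section \ref{sec:future} lists what remains open. Appendix \ref{app:remarks} collects remarks, Appendix \ref{app:scheme} sets up the analysis, and Appendix \ref{app:proofs} contains the proofs.

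\section{Setup}\label{sec:setup}

\subsection{Learning problem: least squares over a network}

Let $H$ be a separable Hilbert space and $\rho$ the law of a pair $(x,y)\in H\times\mathbb R$ with $\|x\|\le\kappa$, where $\kappa\ge1$. The agents are the $n\ge2$ vertices of a connected graph $G=(V,E)$ of diameter $D$. Agent $v$ holds $m$ samples $(x_{i,v},y_{i,v})$, and all $N=nm$ samples are drawn independently from $\rho$. The excess risk of $\omega\in H$ is
\[
\cR(\omega)=\E(\langle\omega,x\rangle-y)^2-\inf_{\omega'\in H}\E(\langle\omega',x\rangle-y)^2 .
\]
Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, where $\rho_X$ is the law of $x$. Define $\cS:H\to L^2(\rho_X)$ by $\cS\omega=\langle\omega,\cdot\rangle$, and put $\cT=\cS^*\cS=\E[x\otimes x]$ and $\cL=\cS\cS^*$. Let $f_\rho(x)=\E[y|x]$, and let $f_H$ be its projection onto the closure of the range of $\cS$. Then $\cR(\omega)=\|\cS\omega-f_H\|_\rho^2$ and $\E[yx]=\cS^*f_H$. The model is \emph{well-specified} if $f_\rho=f_H$.

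\paragraph{Notation}
The symbols $\widetilde O,\lesssim,\gtrsim,\simeq$ hide constants and powers of $\log N$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $m$ or the spectrum of the network. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $A_\lambda=A+\lambda I$ for an operator $A$. The ball of radius $h$ around $v$ in $G$ is $B(v,h)$.

\subsection{Assumptions}

\begin{assumption}\label{as:noise}
There is $M>0$ with $\E[y^2|x]\le M$ almost surely and $\E[(y-f_H(x))^2\,x\otimes x]\preceq M\cT$.
\end{assumption}

\begin{assumption}\label{as:source}
There are $r,R>0$ with $f_H=\cL^rg$ for some $g$ satisfying $\|g\|_\rho\le R$.
\end{assumption}

\begin{assumption}\label{as:cap}
There are $\gamma\in(0,1]$ and $c_\gamma>0$ with $\trace(\cT\cT_\lambda^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{assumption}

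The last two are the source and capacity conditions of \cite{RR19}. If $r\ge1/2$ then $|f_H|\le R\kappa^{2r}$, so the second half of Assumption \ref{as:noise} follows from the first after enlarging $M$. In that case Assumption \ref{as:noise} is weaker than the condition on all moments in \cite{RR19}. The second half is also automatic for well-specified models. For misspecified models with $r<1/2$, a condition of this type is already used on a single machine \cite{LRRC20}.

\subsection{Algorithm: distributed gradient descent}

Let $P$ be a symmetric doubly stochastic matrix whose off-diagonal entries vanish outside $E$. Write $\cT_v=\frac1m\sum_ix_{i,v}\otimes x_{i,v}$ and $b_v=\frac1m\sum_iy_{i,v}x_{i,v}$. Starting from $\omega_{1,v}=0$, the agents compute
\begin{equation}\label{eq:DGD}
\omega_{s+1,v}=\sum_{w\in V}P_{vw}\big(\omega_{s,w}-\eta_s(\cT_w\omega_{s,w}-b_w)\big),\qquad s=1,\dots,t .
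\end{equation}
A \emph{schedule} is a deterministic sequence $\eta_1,\dots,\eta_t\in[0,\kappa^{-2}]$. Each iteration is one round of communication, and it is counted even if its step size is zero.

\paragraph{Network dependence}
Let $\sigma_2<1$ be the second largest absolute value of an eigenvalue of $P$, and let $\chi=(1-\sigma_2)^{-1}$. Our bounds depend on the return probabilities $(P^s)_{vv}$. If $P^q\succeq0$, which holds for every even $q$, the spectral theorem shows that $j\mapsto(P^{qj})_{vv}$ is non-increasing and that
\begin{equation}\label{eq:return}
0\le (P^{qj})_{vv}-1/n\le e^{-qj/\chi}.
\end{equation}

\paragraph{Periodic schedules}
For integers $k,q\ge1$, the \emph{$(k,q)$-schedule} is
\[
t=qk+\lceil2\chi\log N\rceil,\qquad
\eta_s=\begin{cases}\kappa^{-2}&\text{if }s\in\{1,q+1,\dots,(k-1)q+1\},\\0&\text{otherwise.}\end{cases}
\]
It takes $k$ full gradient steps, $q$ iterations apart, and ends with a phase of pure gossip.

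\section{Main result: optimal statistical rates for any number of samples per agent}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise}, \ref{as:source}, \ref{as:cap} hold with $2r+\gamma>1$, and let $m\ge1$. Set $k=\lceil N^{1/(2r+\gamma)}\rceil$, and let $q$ be the smallest positive even integer such that
\begin{equation}\label{eq:q}
\max_{v\in V}\ \sum_{j=1}^kj^{-(1-\gamma)/2}\Big((P^{qj})_{vv}-\frac1n\Big)\le\frac m{k^r}.
\end{equation}
Then the $(k,q)$-schedule satisfies, for all $v\in V$,
\[
\E\,\cR(\omega_{t+1,v})\le C\,N^{-2r/(2r+\gamma)},
\]
where $C$ depends only on $\kappa,M,r,R,\gamma,c_\gamma$. The number of iterations is $t=qk+\lceil 2\chi\log N\rceil$, with
\begin{equation}\label{eq:qgap}
q\le2+4\chi\Big[\Big(\frac{k^r}m\Big)^{2/(1+\gamma)}\wedge\log\Big(1+\frac{k^r}m\Big)\Big].
\end{equation}
\end{theorem}

Here $k$ is the single-machine number of iterations and $q$ is the slow-down caused by the network. Up to rounding, the slow-down in the main theorem of \cite{RR19} is $1\vee\chi(k^{2r}/m)^{1/\gamma}$ if $m\ge k^{2r}$, and $\chi k^r/\sqrt m$ otherwise. In the second case the coefficient of $\chi$ in \eqref{eq:qgap} is smaller by a factor of order at least $\sqrt m$. In the first case, since $m\le k^{2r+\gamma}$,
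\[
\frac{(k^r/m)^{2/(1+\gamma)}}{(k^{2r}/m)^{1/\gamma}}=\big(m^{1-\gamma}k^{-2r}\big)^{\frac1{\gamma(1+\gamma)}}\le k^{-\frac{2r+\gamma-1}{1+\gamma}} .
\]
The iteration count in \cite{RR19} always exceeds $\chi$, so it also covers our gossip phase up to a factor $\log N$. Theorem \ref{thm:main} thus reduces the slow-down, removes the lower bounds on $m$ and $n$, widens the range of $(r,\gamma)$, and removes the logarithms from the rate.

The next result identifies the best possible schedule length. Let $\cM$ be the class of distributions on $\ell^2\times\mathbb R$ that satisfy the three assumptions with given $r,\gamma$ and with $\kappa=M=R=1$, $c_\gamma=2$. Let $\cM_0\subset\cM$ consist of the well-specified ones. Given $K\ge1$, call a schedule \emph{rate-optimal} on a class if
\[
\E\,\cR(\omega_{t+1,v})\le KN^{-2r/(2r+\gamma)}\quad\text{for every $v\in V$ and every $\rho$ in the class.}
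\]
Let $t^\star(\cdot)$ be the smallest length of such a schedule. The schedule may depend on $n,m,P,r,\gamma$.

\begin{theorem}\label{thm:sharp}
Let $2r+\gamma>1$ and $k=\lceil N^{1/(2r+\gamma)}\rceil$. Let $G$ be vertex-transitive of degree $\Delta$, and let $P$ be the lazy random walk, so that $P_{vv}=1/2$ and $P_{vw}=1/(2\Delta)$ on edges. Write $\Vol(h)=|B(v,h)|$ and
\[
h_\star=\min\big\{h\in\{1,2,\dots\}:\ m\Vol(h)\ge N^{r/(2r+\gamma)}\big\}.
\]
For $K\ge K_0(r,\gamma)$ there are $c,C,N_0$, depending only on $r,\gamma,K,\Delta$, such that for all $N\ge N_0$
\[
c\Big(\frac{k\,h_\star^2}{\log^5N}+\frac{D^2}{\log N}\Big)\le t^\star(\cM)\le C\big(k\,h_\star^2\log^3N+D^2\log N\big).
\]
If $r\le1$, then $t^\star(\cM_0)\simeq k+D^2$.
\end{theorem}

Gossip needs about $h^2$ rounds to average over a ball of radius $h$. Theorem \ref{thm:sharp} therefore says that, between two gradient steps, each agent must pool about $N^{r/(2r+\gamma)}$ samples. This is the square root of the number $N^{2r/(2r+\gamma)}$ that each agent must hold for a linear speed-up in \cite{RR19,RRR20,YSZ25}. Mixing over the entire graph is paid for only once.

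\subsection{Linear speed-up in runtime}

We use the cost model of \cite{RR19}: a gradient at one sample costs one unit of time, and a round of communication and aggregation costs $O(m)$ units. The speed-up over single-machine gradient descent is then of order at least $nk/t$, and so it is linear when $t=O(k)$. By \eqref{eq:qgap}, this holds on any network once
\[
m\ \ge\ n^{\frac r{r+\gamma}}\,\chi^{\frac{(1+\gamma)(2r+\gamma)}{2(r+\gamma)}}\ \vee\ \frac{(\chi\log N)^{2r+\gamma}}n .
\]
Up to logarithms, each term is smaller than the corresponding term of \eqref{eq:RRR}.

Theorem \ref{thm:sharp} gives more. On the torus of fixed dimension $d$, where $d=1$ is the cycle,
\begin{equation}\label{eq:torus}
t^\star(\cM)\simeq k\,\big(1\vee k^r/m\big)^{2/d}+n^{2/d}.
\end{equation}
Hence $t^\star(\cM)\lesssim k$ \emph{if and only if} $m\gtrsim n^{r/(r+\gamma)}\vee n^{2(2r+\gamma)/d-1}$. The table shows the values of $m$, up to logarithms, at which each result gives $t\lesssim k$.

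\begin{center}
\begin{tabular}{llcccc}
\hline
&&$d=1$&$d=2$&$d=3$&$d=6$\\
\hline
$r=1,\ \gamma=1$&\cite{RR19}, sufficient&$n^8$&$n^5$&$n^5$&$n^5$\\
&\cite{RRR20}, sufficient&$n^8$&$n^5$&$n^4$&$n^3$\\
&here, necessary and sufficient&$n^5$&$n^2$&$n$&$n^{1/2}$\\
\hline
$r=1/2,\ \gamma=1$&\cite{RRR20}, sufficient&$n^{11}$&$n^7$&$n^{17/3}$&$n^{13/3}$\\
&here, necessary and sufficient&$n^3$&$n$&$n^{1/3}$&$n^{1/3}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Comparison to multi-step and bias-corrected methods}
Gossiping to consensus after every gradient step takes $\widetilde O(k\chi)$ rounds, and \eqref{eq:torus} shows that far fewer can suffice. For well-specified models with $r\le1$, on the graphs of Theorem \ref{thm:sharp}, Distributed Gradient Descent has an additive complexity like that of NIDS and EXTRA. It needs neither a correction term nor explicit regularisation for this, and one sample per agent is enough. On $\cM$ there is a separation: if $d>2(r+\gamma)$ and $m$ is polynomially smaller than $k^r$, then \eqref{eq:torus} is polynomially larger than $k+\chi$.

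\section{General result: second-order network error and lower bounds}\label{sec:general}

The upper bounds above follow from a risk bound for all periodic schedules. For $\alpha\in(0,1]$ let
\[
\Gamma_\alpha=\frac1m\max_{v\in V}\sum_{j=1}^kj^{-(1-\alpha)/2}(P^{qj})_{vv}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise}, \ref{as:source}, \ref{as:cap} hold. Let $k,q\ge1$ satisfy $P^q\succeq0$ and $\Gamma_1\le1/(100\log N)$. Then the $(k,q)$-schedule satisfies, for all $v\in V$,
\[
\E\,\cR(\omega_{t+1,v})\le C\Big(\underbrace{k^{-2r}}_{\textnormal{Bias}^2}+\underbrace{k^\gamma/N}_{\textnormal{Sample Variance}}+\underbrace{\Gamma_\gamma^2}_{\textnormal{Network Error}}\Big),
\]
where $C$ depends only on $\kappa,M,r,R,\gamma,c_\gamma$. If $f_\rho=f_H$ and $r\le1$, the last term can be omitted.
\end{theorem}

The first two terms are those of $k$ gradient steps on the pooled data. The third measures self-influence. A sample alters the iterate of its owner, and part of this alteration comes back through the network and alters the residual at the same sample. Samples are thereby reweighted, by amounts that depend on their inputs. In a misspecified model such a reweighting moves the target, and no amount of final averaging undoes this. Part (c) below shows that every schedule is affected.

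\begin{theorem}\label{thm:lower}
Let $k=\lceil N^{1/(2r+\gamma)}\rceil$. There are $c,C,N_0$, depending only on $r,\gamma,K$, such that the following hold for $N\ge N_0$, every graph, every $P$ and every schedule of length $t$.
\begin{itemize}
\item[(a)] If the schedule is rate-optimal on $\cM_0$, then $t\ge\sum_s\eta_s\ge ck$.
\item[(b)] If the schedule is rate-optimal on $\cM_0$, then $t\ge cD^2/\log N$.
\item[(c)] If the schedule is rate-optimal on $\cM$ and $P\succeq0$, then
\[
\frac1n\trace\big(P^{\lceil Ct/k\rceil}\big)\le C\log^2(Nt)\,\frac m{k^r}.
\]
\end{itemize}
\end{theorem}

Part (c) says that the first term of the sum in \eqref{eq:q}, averaged over agents, has to be small when $q$ is of order $t/k$. Theorem \ref{thm:sharp} follows because on vertex-transitive graphs the other terms are controlled by this one and by the diameter.

\section{Future directions}\label{sec:future}

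\paragraph{Inhomogeneous networks}
Theorems \ref{thm:main}, \ref{thm:upper} and \ref{thm:lower} apply to all graphs, but we have matched them only in the vertex-transitive case, and only up to logarithms. In general the terms $j>1$ of \eqref{eq:q} may matter, and so may the variation of the return probabilities across agents.

\paragraph{Smooth well-specified targets}
The distributions used for Theorem \ref{thm:lower}(c) are misspecified. For $r>1$ our results place $t^\star(\cM_0)$ between $k+D^2$ and $kh_\star^2+D^2$, and its order is open.

\paragraph{Wider classes of step sizes}
The lower bounds do not cover steps that are data-dependent, agent-dependent or outside $[0,\kappa^{-2}]$. It would be interesting to know whether such steps can cancel the second-order bias.

\appendix

\section{Remarks}\label{app:remarks}

\paragraph{Parity of the period}
The period in Theorem \ref{thm:main} is even only to ensure $P^q\succeq0$. If $P\succeq0$, any integer satisfying \eqref{eq:q} can be used. With $q=1$ the schedule is a constant step size followed by gossip.

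\paragraph{Zero step sizes}
The step sizes in \cite{RR19} are strictly positive. The expected risk is a polynomial in $\eta_1,\dots,\eta_t$ whose coefficients are bounded in terms of $t,\kappa,M$. The zeros in a periodic schedule can therefore be replaced by sufficiently small positive numbers.

\section{Proof scheme}\label{app:scheme}

In this section and in Sections \ref{app:lev}--\ref{app:bias}, the hypotheses of Theorem \ref{thm:upper} are in force.

\subsection{Error decomposition}

Put $\eta=\kappa^{-2}\le1$, $W=P^q$ and $\lambda=1/(\eta k)$. By \eqref{eq:return} we have $k/N\le\Gamma_1\le1$.

We work in $H^n$ with $\|u\|^2=\sum_v\|u_v\|^2$. Matrices act on the agent index and operators on $H$ act on each component, so $W$ and $\cT$ commute. Let $J\mu=(\mu,\dots,\mu)$ and $\bar u=\frac1n\sum_vu_v=\frac1nJ^*u$, and define the seminorm
\[
|u|=\|\cT^{1/2}\bar u\|=\|\cS\bar u\|_\rho .
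\]
Number the samples $i=1,\dots,N$, let $v(i)$ be the owner of sample $i$, and let $\mathbf x$ be the collection of all inputs. Let $\tilde x_i\in H^n$ have component $x_i$ at $v(i)$ and zero elsewhere. Define
\[
z_i=\frac{W^{1/2}\tilde x_i}{\sqrt m},\qquad
F=\frac1{\sqrt m}\sum_iy_iz_i,\qquad
\hA=\frac{I-W}\eta+\sum_iz_i\otimes z_i,\qquad
A=\E\hA=\frac{I-W}\eta+W\cT .
\]
With $\widehat\cT=\mathrm{diag}(\cT_v)$ and $b=(b_v)_v$, we have $F=W^{1/2}b$ and
\[
\hPi:=I-\eta\hA=W^{1/2}(I-\eta\widehat\cT)W^{1/2},\qquad\Pi:=I-\eta A=W(I-\eta\cT).
\]
So $A$ and $\hA$ are self-adjoint with spectrum in $[0,1/\eta]$. Also $AJ=J\cT$.

Let $u_0=0$ and $u_{j+1}=\hPi u_j+\eta F$. By \eqref{eq:DGD} and induction, $\omega_{qj+1}=W^{1/2}u_j$ for $j\le k$. In particular $\bar\omega_{qk+1}=\bar u_k$. Moreover
\[
u_k=g_k(\hA)F,\qquad\text{where}\quad g_j(s)=\eta\sum_{l=0}^{j-1}(1-\eta s)^l .
\]
For $s\in[0,1/\eta]$ and $j\ge1$,
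\begin{equation}\label{eq:filter}
\eta j(1-\eta s)^{j-1}\le g_j(s)\le\eta j\wedge\frac1s\le\frac2{s+1/(\eta j)} .
\end{equation}
Call a polynomial $p$ \emph{admissible} if $0\le p(s)\le2/(s+\lambda)$ on $[0,1/\eta]$. By \eqref{eq:filter}, both $g_j$ and $\eta j(1-\eta s)^{j-1}$ are admissible for $j\le k$.

For a function $\delta$ of $(x,y)$, write $\delta_i=\delta(x_i,y_i)$ and $\Xi[\delta]=m^{-1/2}\sum_i(\delta_iz_i-\E\,\delta_iz_i)$. Since $\langle z_i,J\mu\rangle=m^{-1/2}\langle x_i,\mu\rangle$ and $WJ=J$, every $\mu\in H$ satisfies
\begin{equation}\label{eq:force}
F-\hA J\mu=\Xi[y-\cS\mu]+J(\cS^*f_H-\cT\mu).
\end{equation}
Finally, the triangle inequality gives, for every $\mu\in H$,
\begin{equation}\label{eq:decomp}
\cR(\omega_{t+1,v})\le3\|\cS\mu-f_H\|_\rho^2+3|u_k-J\mu|^2+3\|\cS(\omega_{t+1,v}-\bar u_k)\|_\rho^2 .
\end{equation}

\subsection{Statistical analysis of error terms}

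The gossip phase makes the last term of \eqref{eq:decomp} negligible. For the middle term, we first show that $\hA_\lambda\succeq A_\lambda/2$ with high probability. This only requires each sample to have small leverage relative to $A_\lambda$, and the leverage is a sum of return probabilities (Section \ref{app:lev}). We then split $g_j(\hA)\Xi$ into $g_j(A)\Xi$ and a remainder. The network average of the first part does not depend on $P$, which is why no term of order $1/m$ appears. The remainder is controlled by a sum over pairs of samples (Section \ref{app:net}). A suitable choice of $\mu$ reduces the middle term to such expressions (Section \ref{app:bias}).

\section{Proofs}\label{app:proofs}

The external results that we use are stated in Section \ref{app:useful}.

\subsection{Concentration over the network}\label{app:lev}

Define
\[
\psi_i=A_\lambda^{-1/2}z_i,\qquad\ell_i=\|\psi_i\|^2,\qquad\Sigma_i=\E[\psi_i\otimes\psi_i],\qquad X_i=\psi_i\otimes\psi_i-\Sigma_i .
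\]
Then $\sum_iX_i=A_\lambda^{-1/2}(\hA-A)A_\lambda^{-1/2}$ and $\|X_i\|\le\ell_i\vee\E\ell_i$. Also $\sum_i\Sigma_i\preceq I$, because $W\cT\preceq A_\lambda$. Set $\epsilon=2\Gamma_1$ and $\Lambda=\sqrt{8c_\gamma}\,\Gamma_\gamma$.

Say that $\delta$ \emph{has size $a$} if $\E[\delta^2x\otimes x]\preceq a^2\cT$. In that case $\E[\delta^2\langle x,Zx\rangle]\le a^2\trace(\cT Z)$ for every bounded $Z\succeq0$. The constant function $1$ has size $1$.

\begin{lemma}\label{lem:lev}
For every $i$ we have $\ell_i\le\epsilon$ and $\E\ell_i\le\Lambda$. If $\delta$ has size $a$, then $\E[\delta_i^2\ell_i^2]\le a^2\Lambda^2$ and $\E[\delta_i^2\ell_i]\le a^2\Lambda$.
\end{lemma}

\begin{proof}
We have $\eta A_\lambda=(1+1/k)I-W(I-\eta\cT)$. The Neumann series gives, with $v=v(i)$,
\[
\ell_i=\frac1m\sum_{j\ge1}\Big(1+\frac1k\Big)^{-j}(W^j)_{vv}\,Q_j(x_i),\qquad Q_j(x)=\eta\langle x,(I-\eta\cT)^{j-1}x\rangle\in[0,1].
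\]
As $(1+1/k)^k\ge2$, every non-negative non-increasing sequence satisfies $\sum_{j\ge1}(1+1/k)^{-j}a_j\le2\sum_{j\le k}a_j$. Hence $\ell_i\le2\Gamma_1$. By \eqref{eq:filter} and Assumption \ref{as:cap},
\[
\E[\delta^2Q_j^2]\le\E[\delta^2Q_j]\le a^2\eta\trace\big(\cT(I-\eta\cT)^{j-1}\big)\le\frac{2a^2}j\,c_\gamma(\eta j)^\gamma\le2a^2c_\gamma j^{\gamma-1}.
\]
Minkowski's inequality now gives $(\E\,\delta_i^2\ell_i^2)^{1/2}\le2a\sqrt{2c_\gamma}\,\Gamma_\gamma=a\Lambda$. The case $\delta=1$ yields $\E\ell_i\le\Lambda$. Since $\ell_i$ is a non-negative quadratic form in $x_i$, we also have $\E[\delta_i^2\ell_i]\le a^2\E\ell_i$.
\end{proof}

Let $\Omega=\{\|\sum_iX_i\|\le1/2\}$. This event depends only on $\mathbf x$.

\begin{lemma}\label{lem:event}
We have $\P(\Omega^c)\le8N^{-4}$. On $\Omega$ we have $\hA_\lambda\succeq A_\lambda/2$, and for all admissible $p$ and all $u\in H^n$,
\begin{equation}\label{eq:transfer}
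|p(\hA)u|\le4n^{-1/2}\|A_\lambda^{-1/2}u\| .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|X_i\|\le\epsilon$ and $\sum_i\E X_i^2\preceq\epsilon\sum_i\Sigma_i$. The last operator has norm at most $\epsilon$ and trace at most $N\epsilon^2$. Since $\epsilon\le1/(50\log N)$, Lemma \ref{lem:bernstein} gives
\[
\P(\Omega^c)\le8(1+N\epsilon)e^{-3/(28\epsilon)}\le8N^{-4}.
\]
On $\Omega$ we have $\hA_\lambda\succeq A_\lambda/2$ by definition, and so $\hA_\lambda^{-1}\preceq2A_\lambda^{-1}$. Since $A\succeq0$ and $AJ=J\cT$, the orthogonal decomposition $u=J\bar u+(u-J\bar u)$ gives $n|u|^2\le\langle u,Au\rangle$. Therefore
\[
\sqrt n\,|p(\hA)u|\le\sqrt2\,\|\hA_\lambda^{1/2}p(\hA)u\|\le2\sqrt2\,\|\hA_\lambda^{-1/2}u\|\le4\|A_\lambda^{-1/2}u\|.\qedhere
\]
\end{proof}

For a random $u\in H^n$ write $|u|_\Omega=(\E[\mathbf 1_\Omega|u|^2])^{1/2}$. This is again a seminorm.

\subsection{Sample Variance and Network Error}\label{app:net}

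\begin{lemma}\label{lem:chaos}
If $\delta$ has size $a$ and $p$ is admissible, then
\[
\E\big\|A_\lambda^{-1/2}(\hA-A)\,p(A)\,\Xi[\delta]\big\|^2\le81\,a^2n\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $Z=A_\lambda p(A)$, so that $0\preceq Z\preceq2I$, and let $\zeta_j=m^{-1/2}(\delta_j\psi_j-\E\,\delta_j\psi_j)$. The vector in the statement equals $\sum_{i,j}Y_{ij}$, where $Y_{ij}=X_iZ\zeta_j$. The size condition gives
\[
\sum_j\E[\zeta_j\otimes\zeta_j]\preceq\frac{a^2}m\sum_j\Sigma_j\preceq\frac{a^2}mI .
\]

\emph{Off-diagonal terms.} For $i\ne j$, the vector $Y_{ij}$ has mean zero in each of the two samples separately. Two such terms are thus orthogonal in expectation unless their index sets coincide. Hence
\[
\E\Big\|\sum_{i\ne j}Y_{ij}\Big\|^2\le2\sum_{i\ne j}\E\|Y_{ij}\|^2\le2\sum_{i\ne j}\E\big[\ell_i\langle Z\psi_i,\zeta_j\rangle^2\big]\le\frac{8a^2}m\sum_i\E\ell_i^2\le8a^2n\Lambda^2 .
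\]

\emph{Diagonal terms.} We have $\|\zeta_i\|^2\le\frac2m(\delta_i^2\ell_i+\E\,\delta_i^2\ell_i)$ and $\E\|\zeta_i\|^2\le\frac1m\E\,\delta_i^2\ell_i$. Lemma \ref{lem:lev} gives
\[
\E[\ell_i\|\zeta_i\|^2]\le4a^2\Lambda^2/m,\qquad\E\ell_i\;\E\|\zeta_i\|^2\le a^2\Lambda^2/m .
\]
Since $\E\zeta_i=0$, we have $\E Y_{ii}=\E[\langle\psi_i,Z\zeta_i\rangle\psi_i]$. For a unit vector $u$, the Cauchy--Schwarz inequality and $\sum_i\Sigma_i\preceq I$ give
\[
\Big\langle u,\sum_i\E Y_{ii}\Big\rangle^2\le\sum_i\E\langle u,\psi_i\rangle^2\cdot\sum_i\E\langle\psi_i,Z\zeta_i\rangle^2\le4\sum_i\E[\ell_i\|\zeta_i\|^2]\le16a^2n\Lambda^2 .
\]
As $\epsilon\le1$, we have $\|X_i\|^2\le\ell_i+\E\ell_i$, and so $\sum_i\E\|Y_{ii}\|^2\le20a^2n\Lambda^2$. The $Y_{ii}$ are independent, whence $\E\|\sum_iY_{ii}\|^2\le36a^2n\Lambda^2$. The claim follows from $\sqrt8+6\le9$.
\end{proof}

\begin{proposition}\label{prop:noise}
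If $\delta$ has size $a$ and $1\le j\le k$, then
\[
|g_j(\hA)\Xi[\delta]|_\Omega\le a\Big(\sqrt{2c_\gamma k^\gamma/N}+108\Lambda\Big).
\]
If $f_\rho=f_H$, then $|g_k(\hA)\Xi[y-f_H]|_\Omega^2\le4Mc_\gamma k^\gamma/N$.
\end{proposition}

\begin{proof}
Since $J^*A=\cT J^*$, the network average of $g_j(A)\Xi[\delta]$ is $g_j(\cT)\frac1N\sum_i(\delta_ix_i-\E\,\delta_ix_i)$. By \eqref{eq:filter} and $1/\lambda\le k$,
\[
\E|g_j(A)\Xi[\delta]|^2\le\frac{a^2}N\trace\big(\cT^2g_j(\cT)^2\big)\le\frac{2a^2}N\trace(\cT\cT_\lambda^{-1})\le\frac{2a^2c_\gamma k^\gamma}N .
\]
Telescoping the differences of powers of $\hPi$ and $\Pi$ gives
\[
g_j(\hA)-g_j(A)=\eta^2\sum_{l,l'\ge0,\ l+l'\le j-2}\hPi^{\,l}(A-\hA)\Pi^{l'} .
\]
Let $h=\lfloor j/2\rfloor$. The index set is the disjoint union of the full square $\{l,l'<h\}$, the part with $l\ge h$, and the part with $l'\ge h$. So, with $g_0=0$, the right side equals
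\[
g_h(\hA)(A-\hA)g_h(A)+\sum_{l=h}^{j-2}\Big[\eta\hPi^{\,l}(A-\hA)g_{j-1-l}(A)+g_{j-1-l}(\hA)(A-\hA)\eta\Pi^l\Big].
\]
The polynomial $\eta(1-\eta s)^l$ is $1/(l+1)$ times an admissible one, and $\sum_{l=h}^{j-2}1/(l+1)\le1$. Thus $g_j(\hA)-g_j(A)$ is a combination of operators $p_1(\hA)(A-\hA)p_2(A)$ with $p_1,p_2$ admissible and with non-negative weights of sum at most $3$. By \eqref{eq:transfer} and Lemma \ref{lem:chaos}, each of these satisfies $|p_1(\hA)(A-\hA)p_2(A)\Xi[\delta]|_\Omega\le36a\Lambda$. This proves the first claim.

Now let $f_\rho=f_H$. Given $\mathbf x$, the vector $\Xi[y-f_H]$ is centred with covariance at most $\frac Mm\sum_iz_i\otimes z_i\preceq\frac Mm\hA$. On $\Omega$, the conditional covariance of $g_k(\hA)\Xi[y-f_H]$ is therefore at most
\[
\frac Mm\hA g_k(\hA)^2\preceq\frac{2M}m\hA_\lambda^{-1}\preceq\frac{4M}mA_\lambda^{-1}.
\]
Since $n^{-2}J^*A_\lambda^{-1}J=n^{-1}\cT_\lambda^{-1}$, the network average has conditional covariance at most $\frac{4M}N\cT_\lambda^{-1}$. Taking the trace against $\cT$ proves the second claim.
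\end{proof}

\subsection{Bias}\label{app:bias}

\begin{proposition}\label{prop:bias}
There is a deterministic $\mu\in H$ with $\|\cS\mu\|_\rho\le\|f_H\|_\rho\le\sqrt M$ such that
\[
\|\cS\mu-f_H\|_\rho+|u_k-J\mu|_\Omega\le C\big(k^{-r}+\sqrt{k^\gamma/N}+\Gamma_\gamma\big).
\]
The term $\Gamma_\gamma$ can be omitted if $f_\rho=f_H$ and $r\le1$.
\end{proposition}

\begin{proof}
Recall that $\lambda=\kappa^2/k$, and note that $\|f_H\|_\rho^2\le\|f_\rho\|_\rho^2\le M$.

\emph{Case $r\le1$.} Take $\mu=\cT_\lambda^{-1}\cS^*f_H$. Then $\cS\mu=\cL\cL_\lambda^{-1}f_H$ and $\cS^*f_H-\cT\mu=\lambda\mu$. Assumption \ref{as:source} gives
\[
\|f_H-\cS\mu\|_\rho\le R\sup_{s\ge0}\frac{\lambda s^r}{s+\lambda}\le R\lambda^r,\qquad
\lambda\|\cT_\lambda^{-1/2}\mu\|\le R\sup_{s\ge0}\frac{\lambda s^{r+1/2}}{(s+\lambda)^{3/2}}\le R\lambda^r .
\]
From $g_k(\hA)\hA=I-\hPi^{\,k}$ and \eqref{eq:force},
\[
u_k-J\mu=g_k(\hA)\Xi[y-f_H]+g_k(\hA)\Xi[f_H-\cS\mu]+\lambda\,p(\hA)J\mu,
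\]
where $p(s)=g_k(s)-\eta k(1-\eta s)^k$ is admissible by \eqref{eq:filter}. The function $y-f_H$ has size $\sqrt M$, so Proposition \ref{prop:noise} bounds the first term, without $\Gamma_\gamma$ if $f_\rho=f_H$. For the second term, \eqref{eq:transfer}, independence and $\ell_i\le1$ give
\[
|g_k(\hA)\Xi[f_H-\cS\mu]|_\Omega^2\le\frac{16}{nm}\sum_i\E\big[(f_H-\cS\mu)(x_i)^2\ell_i\big]\le16R^2\lambda^{2r}.
\]
By \eqref{eq:transfer}, the third term has seminorm at most $4\lambda\|\cT_\lambda^{-1/2}\mu\|\le4R\lambda^r$ on $\Omega$.

\emph{Case $r>1$.} Let $\mu_0=0$ and $\mu_{j+1}=\mu_j+\eta(\cS^*f_H-\cT\mu_j)$, and take $\mu=\mu_k$. Then
\[
f_H-\cS\mu_k=(I-\eta\cL)^kf_H,\qquad\mu_{j+1}-\mu_j=\eta(I-\eta\cT)^j\cS^*f_H .
\]
For $\beta>0$, $j\ge1$ and $s\in[0,1/\eta]$ we have $s^\beta(1-\eta s)^j\le(\beta/(\eta j))^\beta$. Hence $\|f_H-\cS\mu_k\|_\rho\le R(r\lambda)^r$, and
\[
\sum_{j\ge0}\|\mu_{j+1}-\mu_j\|\le R\kappa^{2r-1}\Big(1+\sum_{j\ge1}\Big(\frac{r+1/2}j\Big)^{r+1/2}\Big)\le C .
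\]
By \eqref{eq:force}, $u_{j+1}-J\mu_{j+1}=\hPi(u_j-J\mu_j)+\eta\,\Xi[y-\cS\mu_j]$. We unroll this recursion and write each $\mu_j$ as a sum of increments, to get
\[
u_k-J\mu_k=g_k(\hA)\Xi[y]-\sum_{j=1}^{k-1}g_{k-j}(\hA)\,\Xi[\cS(\mu_j-\mu_{j-1})].
\]
The function $y$ has size $\sqrt M$, and $\cS(\mu_j-\mu_{j-1})$ has size $\kappa\|\mu_j-\mu_{j-1}\|$. These sizes have a bounded sum, so Proposition \ref{prop:noise} completes the proof.
\end{proof}

\subsection{Final Bound}

For any $(k,q)$-schedule, \eqref{eq:DGD} gives $\|\omega_s\|\le\eta k\|b\|$ for all $s$, because $P$ and $I-\eta\widehat\cT$ are contractions. Also $\E[\|b_v\|^2|\mathbf x]\le\kappa^2M$. Hence, without any condition on $\Gamma_1$,
\begin{equation}\label{eq:crude}
\kappa^2\,\E\big[\|\omega_s\|^2\,\big|\,\mathbf x\big]\le Mnk^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use \eqref{eq:decomp} with $\mu$ from Proposition \ref{prop:bias}. That proposition bounds the first term, and the second term on $\Omega$. By \eqref{eq:crude}, $\E[|u_k|^2|\mathbf x]\le Mk^2$. Since $k\le N$,
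\[
\E\big[\mathbf 1_{\Omega^c}|u_k-J\mu|^2\big]\le2M(k^2+1)\,\P(\Omega^c)\le32M/N^2 .
\]
Finally, $\omega_{t+1}=P^{t-qk}\omega_{qk+1}$, so $\|\omega_{t+1}-J\bar u_k\|\le\sigma_2^{t-qk}\|\omega_{qk+1}\|\le N^{-2}\|\omega_{qk+1}\|$. By \eqref{eq:crude}, $\E\|\cS(\omega_{t+1,v}-\bar u_k)\|_\rho^2\le M/N$. Both remainders are at most $Ck^\gamma/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a=(1+\gamma)/2\in(1/2,1]$. By \eqref{eq:return}, the left side of \eqref{eq:q} is at most $\sum_{j\ge1}j^{a-1}e^{-qj/\chi}$. This sum is bounded by $\int_0^\infty s^{a-1}e^{-qs/\chi}ds\le2(\chi/q)^a$, and also by $(e^{q/\chi}-1)^{-1}$. So \eqref{eq:q} holds for even $q$ once $q\ge4\chi(k^r/m)^{1/a}$ or $q\ge\chi\log(1+k^r/m)$. This proves that $q$ exists and satisfies \eqref{eq:qgap}.

Since $2r+\gamma>1$ we have $a+r\le2r+\gamma$, so $k^a/N\le Ck^{-r}$. By \eqref{eq:q},
\begin{equation}\label{eq:gammas}
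\Gamma_\gamma\le k^{-r}+2k^a/N\le Ck^{-r},\qquad
\Gamma_1\le k^{(1-\gamma)/2}\,\Gamma_\gamma\le Ck^{-(2r+\gamma-1)/2}.
\end{equation}
Thus $\Gamma_1\le1/(100\log N)$ for $N\ge N_0(r,\gamma)$, and Theorem \ref{thm:upper} gives the rate. For $N<N_0$, \eqref{eq:crude} bounds the risk by $2Mnk^2+2M$, which is absorbed into $C$.
\end{proof}

\subsection{Lower Bounds}

In this section $\kappa=1$, $U=\sum_{s\le t}\eta_s\le t$ and $\varepsilon=\sqrt K\,N^{-r/(2r+\gamma)}$. Rate-optimality means that all expected risks are at most $\varepsilon^2$. We take $N$ large, so that $\varepsilon$ is small. The standard basis of $\ell^2$ is $(e_i)$. To check Assumption \ref{as:cap} we use the inequality $\tau/(\tau+\lambda)\le(\tau/\lambda)^\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\tau=1/(2U\vee1)$, and let $x=\sqrt\tau e_1$ and $y=\tau^r$ be deterministic. This distribution lies in $\cM_0$. All agents have the same iterate, and its risk is
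\[
\tau^{2r}\prod_s(1-\eta_s\tau)^2\ge\tau^{2r}(1-U\tau)^2\ge\tau^{2r}/4 .
\]
So $2U\vee1\ge(2\varepsilon)^{-1/r}$, which gives $U\ge ck$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We first recall the usual hypercube bound \cite[Chapter 2]{Tsy09}. Given $N'\ge1$, let $d=\lceil N'^{\,\gamma/(2r+\gamma)}\rceil$ and $\tau=d^{-1/\gamma}$. For $\sigma\in\{\pm1\}^d$, let $x=\sqrt{d\tau}\,e_i$ with $i$ uniform on $\{1,\dots,d\}$, and let $y\in\{\pm1\}$ have conditional mean $\sigma_i\tau^r/2$. The covariance has $d$ non-zero eigenvalues, all equal to $\tau$, and these distributions lie in $\cM_0$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of $N'$ samples is at most $N'\tau^{2r}/d\le1$. By Pinsker's inequality, under uniform $\sigma$ any estimator gets each sign wrong with probability at least $(1-2^{-1/2})/2>1/8$. So every estimator that uses $N'$ samples has expected risk at least
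\begin{equation}\label{eq:minimax}
\tau^{2r}/32\ge cN'^{\,-2r/(2r+\gamma)}
\end{equation}
on one of these distributions.

Since $D\le N$, we may assume $t\le N^2$. Let $v,w_t,w_{t-1},\dots,w_1$ be a Markov chain with kernel $P$. Unrolling \eqref{eq:DGD}, as in \cite{RR19}, shows that $\omega_{t+1,v}$ is the expectation over this chain of
\[
\sum_{s=1}^t\eta_s(I-\eta_t\cT_{w_t})\cdots(I-\eta_{s+1}\cT_{w_{s+1}})\,b_{w_s}.
\]
This vector has norm at most $t$ when $|y|\le1$. Let $h=\lceil\sqrt{14t\log N}\rceil$. By Lemma \ref{lem:carne}, the chain leaves $B(v,h)$ with probability at most $2tnN^{-7}$. Discarding these paths changes $\omega_{t+1,v}$ by at most $2N^{-2}$ in norm. The resulting estimator uses only $N'=m|B(v,h)|$ samples, and its expected risk on the family above is at most $2\varepsilon^2+8N^{-4}$. By \eqref{eq:minimax}, $|B(v,h)|\ge cn$ for every $v$.

Along a geodesic of length $D$ one can centre more than $D/(2h+1)$ disjoint balls of radius $h$. Hence $D\le Ch$, which is the claim.
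\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
By part (a) we may assume $U\ge8$. Write $\pi(s)=\frac1n\trace P^s$, which is non-increasing because $P\succeq0$.

\emph{Step 1: a family of problems in the plane.} Let $\zeta\in\{\pm1\}$ and $\beta\in\{0,1\}$ be independent and uniform. For real $\theta$ with $|\theta|\le U^{-1/2}$, set
\[
x=(\theta\zeta,\ \beta/2),\qquad y=\zeta(1-2\beta).
\]
Then $\|x\|\le1$, $|y|=1$, $\E[yx]=0$ and $\cT=\mathrm{diag}(\theta^2,1/8)$. So $f_H=0$ and the distribution lies in $\cM$. Let $\varphi(\theta)$ be the expectation of the first coordinate of $\bar\omega_{t+1}$. It is a polynomial in $\theta$ with $\varphi(0)=0$. Rate-optimality and Jensen's inequality give
\begin{equation}\label{eq:real}
|\theta\varphi(\theta)|\le\varepsilon\qquad\text{for real }\theta\text{ with }|\theta|\le U^{-1/2}.
\end{equation}

\emph{Step 2: the derivative at zero.} With sums running over the samples of agent $v$, let
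\[
\mathsf C_v=\frac1{4m}\sum_i\beta_{i,v}\in[0,1/4],\qquad\mathsf Y_v=-\frac1{2m}\sum_i\beta_{i,v}\zeta_{i,v},\qquad\mathsf C=\mathrm{diag}(\mathsf C_v).
\]
At $\theta=0$, the vector $\xi_s\in\mathbb R^n$ of second coordinates satisfies $\xi_{s+1}=P((I-\eta_s\mathsf C)\xi_s+\eta_s\mathsf Y)$. Therefore
\[
\xi_{s'}=\sum_{s<s'}\eta_s\mathsf M_{s',s}\mathsf Y,\qquad
\mathsf M_{s',s}=P(I-\eta_{s'-1}\mathsf C)P\cdots(I-\eta_{s+1}\mathsf C)P ,
\]
where the product has $s'-s$ factors $P$. For general $\theta$, iteration $s'$ adds
\[
\frac{\eta_{s'}\theta}N\sum_{v,i}\zeta_{i,v}\big(y_{i,v}-\langle\omega_{s',v},x_{i,v}\rangle\big)
\]
to the first coordinate of the network average. Since $\E[\zeta y]=0$, it follows that
\[
\varphi'(0)=\frac1n\sum_{s'}\eta_{s'}\E\langle\mathsf Y,\xi_{s'}\rangle=\frac1n\sum_{s<s'}\eta_s\eta_{s'}\,\E\langle\mathsf Y,\mathsf M_{s',s}\mathsf Y\rangle .
\]
Given the variables $\beta_{i,v}$, the matrix $\mathsf M_{s',s}$ is fixed and $\mathsf Y$ is centred with covariance $\mathsf C/m$. All factors of $\mathsf M_{s',s}$ have non-negative entries, so $\mathsf M_{s',s}\ge\prod_{s<l<s'}(1-\eta_l/4)\,P^{s'-s}$ entrywise. As $\E\,\mathsf C_v=1/8$,
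\begin{equation}\label{eq:derivative}
\varphi'(0)\ge\frac1{8m}\sum_{s<s'}\eta_s\eta_{s'}\,\pi(s'-s)\prod_{s<l<s'}(1-\eta_l/4).
\end{equation}

Cut $\{1,\dots,t\}$ greedily into consecutive blocks, each with total step size in $[2,3)$, leaving a remainder with total below $2$. There are at least $(U-2)/3\ge U/4$ blocks, so at least $U/8$ of them have length at most $8t/U$. Within a block of total step size $u\ge2$, we have $\sum_{s<s'}\eta_s\eta_{s'}\ge(u^2-u)/2\ge1$, and each product in \eqref{eq:derivative} is at least $1/4$. Keeping only the pairs that lie in a common short block gives
\begin{equation}\label{eq:a2}
\frac{\varphi'(0)}U\ge\frac{\pi(\lfloor8t/U\rfloor)}{256\,m}.
\end{equation}

\emph{Step 3: a bound for complex $\theta$.} For complex $\theta$ with $|\theta|\le U^{-1/2}$, the value $\varphi(\theta)$ is obtained by running \eqref{eq:DGD} in $\mathbb C^2$ with $\cT_v=\frac1m\sum_ix_{i,v}x_{i,v}^\top$. The Hermitian norm of $x$ is at most $1$. Let $w\in\mathbb C^2$ and $a=x^\top w$. The conjugate transpose $x^*$ satisfies $|x^*w-a|\le2|\theta|\|w\|$, so
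\begin{align*}
\|w-\eta_sax\|^2&=\|w\|^2-2\eta_s\mathrm{Re}(\bar a\,x^*w)+\eta_s^2|a|^2\|x\|^2\\
&\le\|w\|^2-\eta_s|a|^2+4\eta_s|a||\theta|\|w\|\le(1+4\eta_s|\theta|^2)\|w\|^2 .
\end{align*}
Averaging over samples gives $\|I-\eta_s\cT_v\|\le e^{2\eta_s|\theta|^2}$. Since $\|b_v\|\le1$, it follows from \eqref{eq:DGD} that $\max_v\|\omega_{t+1,v}\|\le e^2U$. Hence $|\varphi(\theta)|\le e^2U$.

\emph{Step 4: extracting a coefficient.} Let $\Psi(z)=zU^{-1/2}\varphi(zU^{-1/2})=\sum_ja_jz^j$, so that $a_2=\varphi'(0)/U$. Step 3 and Cauchy's estimate give $|a_j|\le e^2\sqrt U$ for all $j$. Let $d=\lceil\log_2(e^2\sqrt U/\varepsilon)\rceil$, so that $2\le d\le C\log(Nt)$. By \eqref{eq:real}, the truncation $\Psi_d(z)=\sum_{j\le d}a_jz^j$ is bounded on $[-1/2,1/2]$ by $\varepsilon+e^2\sqrt U\,2^{-d}\le2\varepsilon$.

The trigonometric polynomial $\phi\mapsto\Psi_d(\frac12\sin\phi)$ has degree at most $d$, and its second derivative at zero is $a_2/2$. Two applications of Lemma \ref{lem:trig} give $a_2\le4d^2\varepsilon$. Combining this with \eqref{eq:a2} yields $\pi(\lfloor8t/U\rfloor)\le1024\,md^2\varepsilon$. The claim follows since $U\ge ck$, $\varepsilon\le Ck^{-r}$ and $\pi$ is non-increasing.
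\end{proof}

\subsection{Vertex-transitive graphs}

Let $G$ and $P$ be as in Theorem \ref{thm:sharp}. Then $P\succeq0$ and $(P^s)_{vv}=\pi(s)$ for every $v$. The following lemma relates return probabilities to volumes. Parts (i)--(iii) are classical, with (ii) following the local Poincar\'e method of \cite{DSC96}. Part (iv) rests on a theorem of Tessera and Tointon, and is elementary for tori.

\begin{lemma}\label{lem:geometry}
For all positive integers $h,i,s$, and with an absolute constant $C$:
\begin{itemize}
\item[(i)] $\pi(2s)\ge1/(4\Vol(h))$ if $h\ge\sqrt{2s\log(4n)}$;
\item[(ii)] $\pi(2s)\le1/\Vol(h)+e^{-s/(2\Delta h^2)}$, and $\chi\le2\Delta D^2$;
\item[(iii)] $\Vol(3ih)\ge(i\Vol(h))\wedge n$;
\item[(iv)] $\displaystyle\frac1{\Vol(ih)}\le C\Big(\frac1{i^2\Vol(h)}+\frac1n+\frac D{n\,ih}\Big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:carne}, row $v$ of $P^s$ has mass at least $1/2$ on $B(v,h)$. Apply the Cauchy--Schwarz inequality to $\pi(2s)=\sum_w(P^s)_{vw}^2$.

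(ii) Let $O_{vw}=\mathbf 1\{\dist(v,w)\le h\}/\Vol(h)$, which is a symmetric stochastic matrix. Join each ordered pair at distance at most $h$ by a uniformly random geodesic. By transitivity, the expected total number of steps leaving a vertex is the same at every vertex, so it is at most $h\Vol(h)$. The same bound then holds for each directed edge. The Cauchy--Schwarz inequality along the geodesics gives, for $f\in\mathbb R^n$,
\[
\langle f,(I-O)f\rangle=\frac1{2\Vol(h)}\sum_{\dist(v,w)\le h}(f_v-f_w)^2\le h^2\sum_{\{v,w\}\in E}(f_v-f_w)^2=2\Delta h^2\langle f,(I-P)f\rangle .
\]
Taking $h=D$ gives $\chi\le2\Delta D^2$. Now let $f$ be a row of $P^s$, with $s\ge0$. It is a probability vector, so $\langle f,Of\rangle\le1/\Vol(h)$, and
\[
\pi(2s)-1/\Vol(h)\le2\Delta h^2\big(\pi(2s)-\pi(2s+1)\big)\le2\Delta h^2\big(\pi(2s)-\pi(2s+2)\big).
\]
Thus $\pi(2s+2)-1/\Vol(h)\le(1-\frac1{2\Delta h^2})(\pi(2s)-1/\Vol(h))$. Iterate from $\pi(0)=1$.

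(iii) If $3ih\ge D$, the left side is $n$. Otherwise there is a geodesic of length $3ih$ starting at $v$. The balls of radius $h$ centred at its points $0,3h,\dots,3(i-1)h$ are disjoint and lie in $B(v,3ih)$.

(iv) Join two distinct vertices when their distance in $G$ is at most $h$. The new graph is vertex-transitive, and its balls of radius $i$ have $\Vol(ih)$ vertices. Apply Lemma \ref{lem:TT} to it with $i'=i\vee\lceil D/h\rceil\le i+D/h$. Either $\Vol(ih)>c_0i^2\Vol(h)$, or $n=\Vol(i'h)\le C_0(1+D/(ih))\Vol(ih)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Upper bounds.} Let $h\ge D/\sqrt k$ be an integer, and put $q=2\lceil2\Delta h^2\log n\rceil$. For $j\ge1$ let $i=\lfloor\sqrt j\rfloor\ge\sqrt j/2$. Lemma \ref{lem:geometry}(ii) at radius $ih$, followed by (iv), gives
\[
\pi(qj)\le\frac1{\Vol(ih)}+\frac1n\le C\Big(\frac1{j\Vol(h)}+\frac1n+\frac1n\sqrt{\frac kj}\Big).
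\]
Summing over $j\le k$, we obtain, for $\alpha\in\{\gamma,1\}$ and with $C$ depending only on $\gamma$,
\begin{equation}\label{eq:transitive}
\Gamma_\alpha\le C\Big(\frac{\log N}{m\Vol(h)}+\frac{k^{(1+\alpha)/2}}N\Big).
\end{equation}
By (ii), the $(k,q)$-schedule has length at most $C\Delta(kh^2+D^2)\log N$.

For $\cM$, take $h=(3\lceil\log N\rceil h_\star)\vee\lceil D/\sqrt k\rceil$. By (iii), $m\Vol(h)\ge(N^{r/(2r+\gamma)}\log N)\wedge N$, so \eqref{eq:transitive} gives $\Gamma_\gamma\le Ck^{-r}$. As in \eqref{eq:gammas}, the condition on $\Gamma_1$ then holds for large $N$. By Theorem \ref{thm:upper}, the schedule is rate-optimal for $K\ge K_0(r,\gamma)$. Its length is at most $C(kh_\star^2\log^3N+D^2\log N)$.

For $\cM_0$ with $r\le1$, take $h=\lceil\log^3N\rceil\vee\lceil D/\sqrt k\rceil$. Since $m\Vol(h)\ge h\wedge N$, \eqref{eq:transitive} gives $\Gamma_1\le C(\log^{-2}N+(k+\log N)/N)$. This is at most $1/(100\log N)$ for large $N$. The last statement of Theorem \ref{thm:upper} then gives $t^\star(\cM_0)\lesssim k+D^2$.

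\emph{Lower bounds.} Parts (a) and (b) of Theorem \ref{thm:lower} give $t^\star(\cM)\ge t^\star(\cM_0)\ge c(k+D^2/\log N)$. Now consider a schedule of length $t$ that is rate-optimal on $\cM$. Since $kh_\star^2\le N^3$, we may assume $t\le N^3$. Let $s=\lceil Ct/k\rceil$ be the exponent in Theorem \ref{thm:lower}(c), and let $h=\lceil\sqrt{2s\log(4n)}\rceil$. By Lemma \ref{lem:geometry}(i),
\[
\frac1{4\Vol(h)}\le\pi(2s)\le\pi(s)\le C\,\frac{m\log^2N}{k^r}.
\]
So $i\,m\Vol(h)\ge N^{r/(2r+\gamma)}$ for some positive integer $i\le C\log^2N$, and (iii) gives $h_\star\le3ih$. As $t\ge ck$, we have $h^2\le C(t/k)\log N$. Hence $kh_\star^2\le Ct\log^5N$.
\end{proof}

\subsection{Useful inequalities}\label{app:useful}

\begin{lemma}[Operator Bernstein inequality]\label{lem:bernstein}
Let $X_1,\dots,X_N$ be independent, centred, self-adjoint Hilbert--Schmidt operators on a separable Hilbert space, with $\|X_i\|\le\epsilon$. Suppose $\sum_i\E X_i^2\preceq\mathcal V$ and $\|\mathcal V\|\le\nu$. Then for $s\ge\sqrt\nu+\epsilon/3$,
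\[
\P\Big(\Big\|\sum_iX_i\Big\|>s\Big)\le8\Big(1+\frac{\trace\mathcal V}\nu\Big)\exp\Big(-\frac{s^2/2}{\nu+\epsilon s/3}\Big).
\]
\end{lemma}

For matrices this is \cite[Theorem 7.7.1]{Tropp15}, applied to $\pm X_i$ after raising the top eigenvalue of $\mathcal V$ to $\nu$. The bound does not involve the dimension, and it extends to Hilbert spaces by compressing to an increasing sequence of finite-dimensional subspaces, as in \cite{Minsker17}.

\begin{lemma}[Carne--Varopoulos bound \cite{Carne85}]\label{lem:carne}
For a symmetric stochastic matrix $P$ supported on $G$, all $s\ge1$ and all $v,w\in V$, we have $(P^s)_{vw}\le2\exp(-\dist(v,w)^2/(2s))$.
\end{lemma}

\begin{lemma}[Bernstein's inequality for trigonometric polynomials]\label{lem:trig}
A trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le d\sup|f|$.
\end{lemma}

\begin{lemma}[Tessera and Tointon]\label{lem:TT}
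There are absolute constants $c_0,C_0>0$ with the following property. In any connected, locally finite, vertex-transitive graph, if $\Vol(i)\le c_0i^2\Vol(1)$ for some integer $i\ge1$, then $\Vol(i')\le C_0(i'/i)\Vol(i)$ for all $i'\ge i$.
\end{lemma}

This is the case $d=1$ of \cite[Theorem 1.12(i)]{TT}.

\end{document}
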